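\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{A sharp well-posedness criterion for linear-quadratic extended mean field games with common noises}
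\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conditional mean field forward-backward stochastic differential equations (FBSDEs) that arise from linear-quadratic extended mean field games with Lipschitz nonlinear dependence on conditional means. Hua and Luo solved them for a scalar state under sign conditions. We replace these by two conditions: one Riccati equation is solvable, and some moving compact convex set of matrices satisfies a differential inequality. In every dimension, and without non-degeneracy, these conditions imply well-posedness. By this we mean unique solvability from every initial time and under every square integrable additive forcing adapted to the common noise, with uniformly Lipschitz dependence on the initial state. For deterministic coefficients the conditions are also necessary. If moreover the state is scalar, the second condition is equivalent to the well-posedness of a noise-free boundary value problem. This equivalence fails in dimension two. We deduce the exact horizon of well-posedness for time-homogeneous scalar games. For smooth deterministic data satisfying the criterion, we obtain the classical solution of the vectorial master equation.
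\end{abstract}

\textbf{Key words}: extended mean field game, common noise, conditional mean field FBSDE, Riccati equation, viability, master equation.

\textbf{MSC-classification}: 60H10, 60H30, 49N80.

\section{Introduction}
Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Caines and Malham\'e \cite{HCM}, describe equilibria in large populations of small players. A game is called extended when the players feel the controls of the population as well as its states. If all players are exposed to a common noise, the mean field is random, and equilibria are described by conditional mean field FBSDEs; see \cite{CD}.

We consider games that are linear-quadratic for each player and nonlinear in the conditional means of the state and the control. They lead to the following system for $(X,Y)\in\R^m\times\R^n$ on $[t,T]$:
\begin{equation}\label{eq:main}
\left\{\begin{aligned}
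dX_s&=\big[b_1(s)X_s+b_2(s)Y_s+b_0(s,\bar X_s,\bar Y_s)\big]ds+\sigma^k(s,X_s,Y_s,\bar X_s,\bar Y_s)\,dW^k_s\\
&\quad+\big[\sigma_1^k(s)X_s+\sigma_2^k(s)Y_s+\sigma_0^k(s,\bar X_s,\bar Y_s)\big]dW^{0,k}_s,\\
dY_s&=-\big[f_1(s)X_s+f_2(s)Y_s+f_0(s,\bar X_s,\bar Y_s)\big]ds+Z_s\,dW_s+Z^0_s\,dW^0_s,\\
X_t&=\xi,\qquad Y_T=h_1X_T+h_2(\bar X_T).
\end{aligned}\right.
\end{equation}
A bar denotes conditional expectation given the common noise $W^0$. The matrix coefficients are deterministic and bounded. The other coefficients are Lipschitz and may be random.

Hua and Luo \cite[Theorem 3.1]{HL} proved that \eqref{eq:main} is uniquely solvable when $m=1$, $\sigma$ does not depend on the solution, and the difference quotients of the coefficients have prescribed signs. Their hypotheses are unaffected if one changes the initial time or adds square integrable terms, adapted to $W^0$, to $b_0,f_0,\sigma_0,h_2$. They also yield a Lipschitz estimate which is uniform under these changes \cite[Lemmas 3.2--3.4]{HL}. We call this whole conclusion \emph{well-posedness} (Definition \ref{def:wp}). Our aim is to determine when it holds.

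Three approaches to global solvability are relevant here. The method of continuation uses a monotonicity inequality; see Peng and Wu \cite{PW}, and \cite{ARY} for games with common noise. A second approach uses the non-degeneracy of the common noise, as in Tchuendom \cite{T} and Li, Mou, Wu and Zhou \cite{LMWZ}. The third, which is closest to ours, bounds the gradient of the decoupling field through a backward stochastic Riccati equation. For scalar FBSDEs, Ma, Wu, Zhang and Zhang \cite{MWZZ} enclose its solution between two dominating ODEs. They obtain necessary conditions for linear equations with constant coefficients, and they leave higher dimensions for later work. Multidimensional sufficient conditions are given in \cite{Z2,HRT}, and by a componentwise comparison in \cite{HL2}, on which \cite{HL} rests. Fromm and Imkeller \cite{FI} describe how the decoupling field degenerates at the end of its maximal interval.

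Our contributions are as follows.
\begin{itemize}
\item For all $m,n$ and all Lipschitz volatilities, \eqref{eq:main} is well-posed if the Riccati equation of its linear part is solvable and there is a \emph{barrier}. A barrier is a moving compact convex set of $n\times m$ matrices that satisfies a pointwise inequality involving the Jacobians of the coefficients. For deterministic coefficients both conditions are necessary, and they determine the best Lipschitz constant (Theorem \ref{thm:main}).
\item If $m=1$, or if the common noise is additive, barriers are exactly the bounded convex families that are invariant under ordinary Riccati flows. If in addition $\min(m,n)=1$ and the coefficients are deterministic, a barrier exists if and only if the noise-free problem is well-posed (Theorem \ref{thm:ode}). Two examples show that the restrictions on the dimension and on the volatility cannot be dropped from these reductions.
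\item The theorem of Hua and Luo corresponds to barriers that are truncated orthants (Corollary \ref{cor:cone}). For $m=n=1$ and deterministic time-independent coefficients, we compute the exact horizon up to which a barrier exists (Corollary \ref{cor:horizon}).
\end{itemize}

The main work is the necessity. A forcing can steer the conditional means along any path, so that the linearized equation sees any chosen succession of Jacobians. The common noise can randomize this choice in an arbitrarily short time, so convex combinations of attainable gradients are almost attainable. A short-time expansion then shows that the convex hulls of the attainable gradients form a barrier.

Several ingredients are borrowed. The backward Riccati equation and the continuation scheme are those of \cite{MWZZ}. The splitting into mean and fluctuation follows \cite{Y,HL}. Passing from a nonlinear system to the family of its Jacobians is the global linearization of control theory \cite{BEFB}. The form of the barrier inequality, and the Gaussian test variable used to derive it, come from the viability theory for BSDEs of Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR}; see \cite{BQRR} for moving sets. In that theory the set is given, whereas we have to construct it from the well-posedness of a nonlinear coupled system.

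Global classical solutions of master equations are usually obtained under some form of monotonicity. We refer to \cite{CDLL,MZ,BM}, and to \cite{LLMS,JM} for games of controls. These works allow general dependence on the law, which we do not. Within the class \eqref{eq:main}, we show that for smooth deterministic data our criterion gives a global classical solution (Theorem \ref{thm:master}).

Two limits of our results should be kept in mind. As in \cite{HL}, the coefficients do not depend on $(Z,Z^0)$, whereas \cite{PW,MWZZ,HRT,HL2} allow such dependence. Also, necessity refers to all forcings together. One particular equation may be solvable without a barrier, for instance under the non-degeneracy used in \cite{T,LMWZ}, which a forcing can cancel.

Section 2 states the consequences for extended MFGs. Section 3 contains the general results and their proofs.

\medskip
\textbf{Notations and Conventions.}
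The $d$-dimensional Brownian motions $W,W^0$, $d\ge1$, and an atomless $\sigma$-field $\F_0$ are independent. Together they generate the augmented filtration $\mathbb F=(\F_t)$, and $W^0$ alone generates $\mathbb F^0=(\F^0_t)$. We write $\bar X_s=\E[X_s|\F^0_s]$. The symbol $L^2_{\mathcal G}$ denotes the square integrable $\mathcal G$-measurable variables, or the square integrable progressive processes if the subscript is a filtration. The space $S^p$ consists of the continuous adapted processes with $\E\sup_s|X_s|^p<\infty$. Solutions of FBSDEs have their first two components in $S^2$ and their martingale integrands in $L^2$.

On matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean product and norm, and $\|\cdot\|$ is the operator norm. The $L^2(\Omega)$ norm is $\|\cdot\|_2$. A repeated index $k$ is summed from $1$ to $d$. The constant $c$ may change from line to line.

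\section{Linear-quadratic extended MFGs with common noises}
This section describes a multidimensional version of the game in \cite{HL} and applies to it the results of Section 3.

\subsection{Formulation of the game}
Let $\nu\in S^2$ and $\mu\in L^2_{\mathbb F^0}$ be $\mathbb F^0$-adapted. A player with control $\alpha\in L^2_{\mathbb F}$, valued in $\R^\ell$, has the $\R^m$-valued state
\[
dX_s=\big[A_sX_s+B_s\alpha_s+f(s,\nu_s)+b(s,\mu_s)\big]ds+\sigma\,dW_s+\gamma(s,\nu_s,\mu_s)\,dW^0_s,\qquad X_t=\xi\in L^2_{\F_t}.
\]
With $|v|_Q^2=\langle Qv,v\rangle$, the cost is
\begin{align*}
\mathcal J(\alpha\,|\,\mu,\nu)=\frac12\E\Big\{&\int_t^T\Big[|X_s+l(s,\nu_s)|_{Q_s}^2+|\alpha_s+h(s,\mu_s)|_{R_s}^2+2\langle F_sX_s,\alpha_s+q(s,\mu_s)\rangle\Big]ds\\
&+|X_T+g(\nu_T)|_G^2\Big\}.
\end{align*}

\begin{problem}\label{prob}
Find $(\alpha^*,\mu,\nu)$ such that $\alpha^*$ minimizes $\mathcal J(\cdot\,|\,\mu,\nu)$, $\mu=\bar\alpha^*$ and $\nu=\bar X^*$, where $X^*$ is the state controlled by $\alpha^*$.
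\end{problem}

A \emph{perturbed game} is obtained by adding $\beta^b$ to the drift, $\beta^\sigma$ to $\gamma$, and $\E[\int_t^T\langle\beta^f_s,X_s\rangle ds+\langle\eta,X_T\rangle]$ to the cost. Here $\beta^b,\beta^f,\beta^\sigma\in L^2_{\mathbb F^0}$ and $\eta\in L^2_{\F^0_T}$.

\subsection{Solution of the game}
All data are deterministic and measurable, and $\sigma$ is constant. We assume the following.
\begin{itemize}
\item[(B1)] $A,B,Q,R,F$ are bounded and $Q,R,G$ are symmetric. Moreover $G\ge0$, $R\ge\varepsilon I$ for some $\varepsilon>0$, and $Q-F^\tp R^{-1}F\ge0$.
\item[(B2)] $f,b,l,h,q,\gamma,g$ are Lipschitz in the space variables, uniformly in time, and square integrable in time at the origin.
\item[(B3)] The map $\mu\mapsto\mu+h(s,\mu)$ is a bijection, and its inverse $\psi(s,\cdot)$ is Lipschitz uniformly in $s$.
\end{itemize}
By (B1) the cost is convex in $\alpha$. The stochastic maximum principle \cite{YZ} is therefore necessary and sufficient. It says that $\alpha$ is optimal exactly when $\alpha=-R^{-1}(B^\tp Y+FX)-h(s,\mu)$, where
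\[
dY_s=-\big[A^\tp Y+Q(X+l(s,\nu))+F^\tp(\alpha+q(s,\mu))\big]ds+Z\,dW_s+Z^0dW^0_s,\qquad Y_T=G(X_T+g(\nu_T)).
\]
By (B3), the condition $\mu=\bar\alpha$ becomes $\mu_s=M(s,\bar X_s,\bar Y_s)$, with
\[
M(s,x,y)=\psi\big(s,-R_s^{-1}(B_s^\tp y+F_sx)\big).
\]
Hence the solutions of Problem \ref{prob} correspond one to one to those of \eqref{eq:main} with $n=m$, $\sigma_1=\sigma_2=0$ and
\begin{equation}\label{eq:game}
\begin{gathered}
b_1=f_2^\tp=A-BR^{-1}F,\quad b_2=-BR^{-1}B^\tp,\quad f_1=Q-F^\tp R^{-1}F,\quad h_1=G,\quad h_2=Gg,\\
b_0=f(s,x)+(b-Bh)(s,M),\quad f_0=Ql(s,x)+F^\tp(q-h)(s,M),\quad\sigma_0=\gamma(s,x,M).
\end{gathered}
\end{equation}
We call this the Hamiltonian system. Perturbed games correspond to its forcings.

\begin{theorem}\label{thm:game}
Assume (B1)--(B3).
\begin{itemize}
\item[(i)] The Hamiltonian system is well-posed (Definition \ref{def:wp}) if and only if its coefficients admit a barrier (Definition \ref{def:barrier}). In that case the game and all perturbed games have exactly one equilibrium for every $(t,\xi)$. With $P$ and $u$ from Theorem \ref{thm:main}, it satisfies
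\[
\alpha^*_s=M\big(s,\nu_s,u(s,\nu_s)\big)-R_s^{-1}(B_s^\tp P_s+F_s)(X^*_s-\nu_s).
\]
\item[(ii)] Let $m=1$ and let the data be independent of time. Then the Hamiltonian system is well-posed if and only if $T<T^*$, with $T^*$ given by \eqref{eq:Tstar}. If $\gamma$ is constant and $T>T^*$, some perturbed game has at least two equilibria for some $(t,\xi)$.
\end{itemize}
\end{theorem}
\begin{proof}
The coefficients \eqref{eq:game} are deterministic and satisfy (A1) below. Since $f_1,h_1,-b_2\ge0$ and $f_2=b_1^\tp$, equation \eqref{eq:P} is the Riccati equation of a standard linear-quadratic regulator. It is solvable on $[0,T]$ \cite[Chapter 6]{YZ}, so (A2) holds. Now apply Theorem \ref{thm:main} and Corollary \ref{cor:horizon}, together with Lemma \ref{lem:reduction}.
\end{proof}

\begin{example}
Take $m=\ell=1$, $B=Q=R=G=1$ and $A=F=f=b=h=q=0$, with $l,\gamma$ independent of time. Put $l_*=1+\operatorname{ess\,inf}l'$ and $g_*=1+\operatorname{ess\,inf}g'$. Then
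\[
T^*=\int_{-\infty}^{g_*}\frac{dp}{\max(p^2-l_*,0)}.
\]
The system is thus well-posed on every horizon exactly when $l_*\ge0$ and $g_*\ge-\sqrt{l_*}$. The conditions of \cite{HL} require $l_*\ge0$ and $g_*\ge0$. For $l_*=-1$ the exact horizon is $\pi/2+\arctan g_*$.
\end{example}

\subsection{Master equation of the game}
The vectorial master equation of the game is \eqref{eq:master} with the coefficients \eqref{eq:game}.

\begin{theorem}
Assume (B1)--(B3) and that a barrier exists. Let the data be continuous in time, and let $f,b,l,h,q,\gamma,g$ be $C^2$ in space with bounded first and second derivatives. Then the vectorial master equation has a unique $C^{1,2}$ solution with bounded first derivatives in $(x,\nu)$. Its second derivatives in $(x,\nu)$ are bounded.
\end{theorem}
\begin{proof}
By (B3), $I+Dh$ has a bounded inverse. Hence $\psi$ is continuous, and it is $C^2$ in space with bounded first and second derivatives. So (A4) holds and Theorem \ref{thm:master} applies.
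\end{proof}

\begin{remark}
In \cite[Theorems 2.2 and 2.3]{HL} the state and the control are scalar, $\gamma$ is constant, and three sign conditions are imposed. Here the dimensions are arbitrary and $\gamma$ may depend on both means. The sign conditions are replaced by a condition that is equivalent to well-posedness.
\end{remark}

\section{Well-posedness of conditional mean field FBSDEs and of their master equations}
\subsection{The well-posedness criterion}
Our standing assumption is the following.
\begin{itemize}
\item[\textbf{(A1)}] The matrices $b_1,b_2,f_1,f_2,\sigma_1^k,\sigma_2^k$ are bounded measurable functions of time, and $h_1\in\R^{n\times m}$. The maps $b_0,f_0,\sigma_0^k$ are $\mathbb F^0$-progressive, $h_2$ is $\F^0_T$-measurable, and $\sigma^k$ is $\mathbb F$-progressive. These maps are uniformly Lipschitz in the space variables and square integrable at the origin.
\end{itemize}

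\begin{definition}\label{def:wp}
A \emph{forcing} consists of $\beta=(\beta^b,\beta^f,\beta^\sigma)\in L^2_{\mathbb F^0}$ and $\eta\in L^2_{\F^0_T}$, which are added to $(b_0,f_0,\sigma_0)$ and to $h_2$. Equation \eqref{eq:main} is \emph{well-posed} with constant $C$ if, for every forcing, every $t\in[0,T]$ and every $\xi\in L^2_{\F_t}$, it has a unique solution, and any two solutions with the same forcing satisfy
\[
\|Y_t-Y'_t\|_2\le C\|\xi-\xi'\|_2.
\]
\end{definition}

For $\theta=(x,y)\in\R^m\times\R^n$ put
\[
\hat b=b_1x+b_2y+b_0,\qquad\hat f=f_1x+f_2y+f_0,\qquad\hat\sigma^k=\sigma_1^kx+\sigma_2^ky+\sigma_0^k,\qquad\hat h=h_1x+h_2,
\]
and let $a=(\hat b,\hat f,\hat\sigma^1,\dots,\hat\sigma^d)$. The Jacobians $Da(t,\theta)$ and $D\hat h(x)$ exist almost everywhere. Any matrix $J$ of the size of $Da$ has blocks $b_x,b_y,f_x,f_y,\sigma^k_x,\sigma^k_y$. For $p\in\R^{n\times m}$ we set
\[
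\cR(J,p)=f_x+f_yp+pb_x+pb_yp\in\R^{n\times m},\qquad\cS^k(J,p)=\sigma_x^k+\sigma_y^kp\in\R^{m\times m}.
\]
Both expressions are linear in $J$.

A \emph{tube} is a family $\cC=(\cC_t)_{t\in[0,T]}$ of nonempty compact convex subsets of $\R^{n\times m}$ such that, for some $c$,
\[
\dist(q,\cC_t)\le c(r-t)\qquad\text{whenever } t\le r,\ q\in\cC_r.
\]
The number $\rho(\cC)=\sup_t\max_{q\in\cC_t}\|q\|$ is then finite. Let $\pi=\pi(t,p)$ be the projection of $p$ onto $\cC_t$, and let $w(t,p)=\frac12|p-\pi|^2$. The function $w(t,\cdot)$ is convex, with Lipschitz gradient $Dw=p-\pi$. Also $t\mapsto\dist(p,\cC_t)+ct$ is nondecreasing. Hence $\partial_tw$ and $D^2w$ exist almost everywhere, and
\begin{equation}\label{eq:mono}
w(r,p)-w(t,p)\ge\int_t^r\partial_tw(s,p)\,ds.
\end{equation}
All but countably many times are \emph{continuity times}, that is, times at which $w(\cdot,p)$ is continuous for every $p$.

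\begin{definition}\label{def:barrier}
A tube is a \emph{barrier} if $D\hat h(x)\in\cC_T$ for a.e.\ $(\omega,x)$ and there is a constant $c_0$ with the following property. For a.e.\ $(\omega,t,\theta,p)$ and all $\Lambda^1,\dots,\Lambda^d\in\R^{n\times m}$, the matrix $J=Da(t,\theta)$ satisfies
\begin{equation}\label{eq:barrier}
\big\langle p-\pi,\ \cR(J,\pi)+\Lambda^k\cS^k(J,\pi)\big\rangle\le\partial_tw+\tfrac12D^2w[\Lambda^k,\Lambda^k]+c_0w.
\end{equation}
\end{definition}

Simpler forms of this inequality are given in Section 3.2. Our two conditions are as follows.
\begin{itemize}
\item[\textbf{(A2)}] The following Riccati equation has a solution on $[0,T]$:
\begin{equation}\label{eq:P}
-\dot P=f_1+f_2P+Pb_1+Pb_2P,\qquad P_T=h_1.
\end{equation}
\item[\textbf{(A3)}] There is a barrier.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (A1).
\begin{itemize}
\item[(i)] Suppose (A2) and (A3) hold, and let $\cC$ be a barrier. Then \eqref{eq:main} is well-posed with constant $\max\{\sup_t\|P_t\|,\rho(\cC)\}$. For each forcing there are $\F^0_s$-measurable, $\rho(\cC)$-Lipschitz random functions $u(s,\cdot)$ such that every solution satisfies
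\begin{equation}\label{eq:rep}
Y_s=P_s(X_s-\bar X_s)+u(s,\bar X_s).
\end{equation}
\item[(ii)] Suppose $b_0,f_0,\sigma_0,h_2$ are deterministic and \eqref{eq:main} is well-posed with constant $C$. Then (A2) holds with $\sup_t\|P_t\|\le C$, and there is a barrier with $\rho(\cC)\le C$.
\end{itemize}
\end{theorem}

We first reduce the problem to the equation of the conditional means,
\begin{equation}\label{eq:mean}
\left\{\begin{aligned}
dx_s&=\hat b(s,x_s,y_s)\,ds+\hat\sigma^k(s,x_s,y_s)\,dW^{0,k}_s,&x_t&=\chi\in L^2_{\F^0_t},\\
dy_s&=-\hat f(s,x_s,y_s)\,ds+z_s\,dW^0_s,&y_T&=\hat h(x_T).
\end{aligned}\right.
\end{equation}
It is posed in the filtration $\mathbb F^0$. We write $\Theta=(x,y)$.

\begin{lemma}\label{lem:reduction}
Assume (A1), and let \eqref{eq:P} be solvable on $[t,T]$. Then $(X,Y,Z,Z^0)\mapsto(\bar X,\bar Y,\bar Z^0)$ is a bijection from the solutions of \eqref{eq:main} onto the solutions of \eqref{eq:mean} with $\chi=\E[\xi|\F^0_t]$. Moreover $Y-\bar Y=P(X-\bar X)$.
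\end{lemma}
\begin{proof}
Conditioning on $W^0$ annihilates $dW$-integrals and commutes with $ds$- and $dW^0$-integrals. So $(x,y,z)=(\bar X,\bar Y,\bar Z^0)$ solves \eqref{eq:mean}. By \eqref{eq:P}, the process $V=Y-y-P(X-x)$ has drift $-(f_2+Pb_2)V$ and terminal value $0$. Uniqueness for linear BSDEs gives $V=0$. Thus $X$ solves the forward equation of \eqref{eq:main} with $(\bar X,\bar Y,Y)$ replaced by $(x,y,y+P(X-x))$. This is a Lipschitz SDE, so the map is injective.

Conversely, given a solution of \eqref{eq:mean}, let $X$ solve this SDE and put $Y=y+P(X-x)$. Then $\bar X-x$ solves a homogeneous linear SDE and starts at $0$. Hence $(\bar X,\bar Y)=(x,y)$. It\^o's formula and \eqref{eq:P} now give the backward equation.
\end{proof}

We shall use \eqref{eq:mean} for various pairs $(a,\hat h)$, always Lipschitz and square integrable at the origin. A pair is \emph{$\rho$-regular on $[r,T]$} if, for all $t\in[r,T]$ and all $\chi$, equation \eqref{eq:mean} has a unique solution, and
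\[
|y_t-y'_t|\le\rho|\chi-\chi'|\quad\text{a.s.}
\]
for any two solutions. Solutions can be pasted along events of $\F^0_t$, so it is equivalent to require this inequality in $L^2$. If no interval is named, it is $[0,T]$.

For a $\rho$-regular pair, the values $y_t$ for rational $\chi$ extend to a $\rho$-Lipschitz random function $u(t,\cdot)$. Every solution then satisfies $y_s=u(s,x_s)$. We denote by $[J,H]$ the linear pair $a(s,\theta)=J_s\theta$, $\hat h(x)=Hx$, where $J$ and $H$ are bounded.

We use the standard small-time theory (\cite[Section 1]{D}, \cite[Section 8.2]{Zb}) in the following form. For each $L$ there are $\delta>0$ and $C_L$ with this property. If $a$ and an $\F^0_r$-measurable terminal function $g$ are $L$-Lipschitz and square integrable at the origin, and $r-t\le\delta$, then \eqref{eq:mean} on $[t,r]$ with $y_r=g(x_r)$ has a unique solution. For two such sets of data,
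\begin{equation}\label{eq:stab}
\E\sup_s|\Theta_s-\Theta'_s|^2\le C_L\,\E\Big[|\chi-\chi'|^2+|(g-g')(x_r)|^2+\int_t^r|(a-a')(s,\Theta_s)|^2ds\Big].
\end{equation}
Let $\mathbb F^{0,t}$ be the augmented filtration of $(W^0_s-W^0_t)_{s\ge t}$.

\begin{lemma}\label{lem:cont}
Let all the pairs below be $L$-Lipschitz.
\begin{itemize}
\item[(i)] A pair that is $\rho$-regular on $[r,T]$ is $\rho'$-regular on $[(r-\delta)^+,T]$, where $\delta>0$ and $\rho'$ depend only on $L$ and $\rho$.
\item[(ii)] Let $(a_j,\hat h_j)$ be $\rho$-regular. If $a_j(\cdot,\theta)\to a(\cdot,\theta)$ and $\hat h_j(x)\to\hat h(x)$ in $L^2$ for all $\theta,x$, then $(a,\hat h)$ is $\rho$-regular.
\item[(iii)] If a pair is $\rho$-regular and is $\mathbb F^{0,t}$-adapted on $[t,T]$, then $u(t,\cdot)$ is deterministic.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $t\le r$, a solution on $[t,T]$ is the same thing as a solution on $[t,r]$ with terminal function $u(r,\cdot)$, followed by the solution on $[r,T]$. Apply the small-time theory with the constant $\max(L,\rho)$.

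(ii) Suppose that $(a,\hat h)$ is $\rho$-regular on $[r,T]$ and that $u_j(r,x)\to u(r,x)$ in $L^2$ for all $x$. This is true for $r=T$. By the uniform Lipschitz bounds, the convergences of $a_j$ and $u_j(r,\cdot)$ remain valid at square integrable random arguments. Then (i) and \eqref{eq:stab} give $u_j(t,x)\to u(t,x)$ in $L^2$ for $t\in[(r-\delta)^+,r]$. Hence $u(t,\cdot)$ is $\rho$-Lipschitz, and we can repeat the step with the same $\delta$.

(iii) Part (i) also holds in the filtration $\mathbb F^{0,t}$. Solutions in this filtration are solutions in $\mathbb F^0$, so after each step $\rho'$ can be replaced by $\rho$. The solution from a deterministic point at time $t$ is therefore $\mathbb F^{0,t}$-adapted.
\end{proof}

We turn to sufficiency. Fix a tube and a constant $c_0$. For a.e.\ $t$, let $\cK_t$ be the set of matrices $J$ for which \eqref{eq:barrier} holds for a.e.\ $p$ and all $\Lambda$. This set is closed and convex. For a barrier, $Da(t,\theta)\in\cK_t$ for a.e.\ $(\omega,t,\theta)$.

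\begin{lemma}\label{lem:viab}
Let $J$ be a bounded progressive process with $J_s\in\cK_s$ a.e. Let $(p_s)_{s\in[t,r]}$ be a bounded continuous $\mathbb F^0$-adapted process such that
\begin{equation}\label{eq:BSRE}
dp_s=-\big[\cR(J_s,p_s)+\Lambda^k_s\cS^k(J_s,p_s)\big]ds+\Lambda^k_s\,dW^{0,k}_s,
\end{equation}
where $\int_t^r|\Lambda_s|^2ds<\infty$ a.s. If $p_r\in\cC_r$ a.s., then $p_t\in\cC_t$ a.s.
\end{lemma}
\begin{proof}
Write $\mathcal G_s(q)=\cR(J_s,q)+\Lambda^k_s\cS^k(J_s,q)$. On a fixed large ball, $\mathcal G_s$ and its Lipschitz constant are bounded by $c(1+|\Lambda_s|)$. It\^o's formula for $|p|^2$, localization and Young's inequality give
\begin{equation}\label{eq:BMO}
\E\Big[\int_{t'}^r|\Lambda_s|^2ds\,\Big|\,\F^0_{t'}\Big]\le c,\qquad t'\in[t,r].
\end{equation}
Put $\mathcal L_sv=\frac12D^2v[\Lambda^k_s,\Lambda^k_s]-\langle Dv,\mathcal G_s\rangle$. In \eqref{eq:barrier} at the point $q$, replacing $\mathcal G_s(\pi)$ by $\mathcal G_s(q)$ costs at most $c(1+|\Lambda_s|)w$. So almost surely, for a.e.\ $s$ and a.e.\ $q$ in the ball,
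\[
\partial_tw+\mathcal L_sw\ge-c(1+|\Lambda_s|)w.
\]
Let $w_\varepsilon$ be the mollification of $w$ in $q$ at scale $\varepsilon$. We integrate in time using \eqref{eq:mono}, and then convolve. Since $Dw$ is Lipschitz, the Hessian commutes with the convolution. The commutator with $\mathcal G_s$ is at most $c(1+|\Lambda_s|)\varepsilon$. Thus, almost surely, for all $s'<s''$ and all $q$ in a ball containing the values of $p$,
\begin{equation}\label{eq:moll}
w_\varepsilon(s'',q)-w_\varepsilon(s',q)\ge-\int_{s'}^{s''}\Big[\mathcal L_sw_\varepsilon(s,q)+c(1+|\Lambda_s|)\big(w(s,q)+\varepsilon\big)\Big]ds.
\end{equation}

Take a partition $(s_i)$ of $[t',r']\subset[t,r]$. On $[s_i,s_{i+1}]$, apply It\^o's formula to $w_\varepsilon(s_{i+1},p_s)$ and apply \eqref{eq:moll} with $q=p_{s_i}$. Add these relations, sum over $i$, and condition on $\F^0_{t'}$. The terms
\[
\mathcal L_sw_\varepsilon(s_{i+1},p_s)-\mathcal L_sw_\varepsilon(s,p_{s_i}),\qquad s\in[s_i,s_{i+1}),
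\]
are bounded by $c_\varepsilon(1+|\Lambda_s|^2)$. They tend to zero with the mesh at every continuity time $s$. Letting the mesh and then $\varepsilon$ tend to zero, we obtain
\[
w(t',p_{t'})\le\E\Big[w(r',p_{r'})+c\int_{t'}^{r'}(1+|\Lambda_s|)\,w(s,p_s)\,ds\,\Big|\,\F^0_{t'}\Big].
\]

Suppose $w(r',p_{r'})=0$. Let $K$ be the supremum of $\|w(s,p_s)\|_{L^\infty}$ over $s\in[r'-\tau,r']\cap[t,r]$. By \eqref{eq:BMO}, $K\le c(\tau+\sqrt\tau)K$. Hence $K=0$ for a small $\tau$ that does not depend on $r'$. Finitely many such steps lead from $r$ to $t$.
\end{proof}

\begin{lemma}\label{lem:suff}
If $\cC$ is a barrier, then $(a,\hat h)$ is $\rho$-regular with $\rho=\rho(\cC)$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Consider a linear pair $[J,H]$ with $J_s\in\cK_s$ a.e.\ and $H\in\cC_T$ a.s. It is $\rho$-regular on $[T,T]$. If it is $\rho$-regular on $[r,T]$, it is $\rho'$-regular on $[(r-\delta)^+,T]$ by Lemma \ref{lem:cont}(i). Fix $t$ in the latter interval, and let $(\bx,\by,\mathbf z)$ be the matrix solution with $\bx_t=I$. Almost surely, $|\by_sv|\le\rho'|\bx_sv|$ for all $s$ and all $v\in\R^m$.

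Before the first zero of $\det\bx$, the process $p=\by\bx^{-1}$ satisfies $\|p\|\le\rho'$, and
\[
d\bx_s=(b_x+b_yp_s)\bx_s\,ds+\cS^k(J_s,p_s)\bx_s\,dW^{0,k}_s.
\]
So $\det\bx$ is a stochastic exponential with bounded coefficients up to that time, and it never vanishes. By It\^o's formula, $p$ solves \eqref{eq:BSRE} on $[t,T]$, with $\Lambda^k=\mathbf z^k\bx^{-1}-p\,\cS^k(J,p)$ and $p_T=H$. Lemma \ref{lem:viab} gives $p_t\in\cC_t$. Since $u(t,x)=p_tx$, we may replace $\rho'$ by $\rho$. By iteration, $[J,H]$ is $\rho$-regular on $[0,T]$.

\textbf{Step 2.} Let $(a_\varepsilon,\hat h_\varepsilon)$ be the mollification of $(a,\hat h)$ in the space variables. By convexity, for a.e.\ $(\omega,s)$ we have $Da_\varepsilon(s,\theta)\in\cK_s$ for every $\theta$. Likewise $D\hat h_\varepsilon\in\cC_T$. The difference of two solutions $\Theta,\Theta'$ on $[t,T]$ therefore solves a linear equation as in Step 1, with
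\[
J_s=\int_0^1Da_\varepsilon\big(s,\Theta'_s+\lambda(\Theta_s-\Theta'_s)\big)d\lambda
\]
and with $H$ defined in the same way. Hence $|y_t-y'_t|\le\rho|\chi-\chi'|$. With this a priori bound, iteration of Lemma \ref{lem:cont}(i) shows that $(a_\varepsilon,\hat h_\varepsilon)$ is $\rho$-regular. Lemma \ref{lem:cont}(ii) lets us pass to the limit $\varepsilon\to0$.
\end{proof}

For necessity, let $(a,\hat h)$ be deterministic. Let $\mathcal E$ be the set of points $\theta$ at which $a(s,\cdot)$ is differentiable for a.e.\ $s$. Let $\mathcal E'$ be the set of points at which $\hat h$ is differentiable. Both sets have full measure, by the theorems of Rademacher and Fubini.

A \emph{switching} is a pair $(\vartheta,\zeta)$ of the following kind. The process $\vartheta$ is an $\mathbb F^0$-adapted step process on a deterministic partition, with finitely many values, all in $\mathcal E$. The variable $\zeta$ is $\F^0_T$-measurable with finitely many values, all in $\mathcal E'$.

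\begin{lemma}\label{lem:lin}
Let $(a,\hat h)$ be deterministic, and let $(a+\beta,\hat h+\eta)$ be $\rho$-regular for every forcing. Then $[Da(\cdot,\vartheta),D\hat h(\zeta)]$ is $\rho$-regular for every switching.
\end{lemma}
\begin{proof}
Put $\kappa_j(s)=(1-j(T-s))^+$ and
\[
\Theta^j_s=(1-\kappa_j(s))\,j\int_{(s-1/j)^+}^s\vartheta_v\,dv+\kappa_j(s)\big(\E[\zeta|\F^0_s],0\big).
\]
By martingale representation, $\Theta^j=(x^j,y^j)$ is an It\^o process with square integrable coefficients. Moreover $x^j_T=\zeta$ and $\Theta^j\to\vartheta$ in $L^2_{\mathbb F^0}$. Matching the two drifts, the forward volatility and the terminal value defines a forcing for which $\Theta^j$ solves \eqref{eq:mean}. Subtract $\Theta^j$ from the solutions with this forcing and divide by $\varepsilon>0$. This shows that the pair
\begin{equation}\label{eq:shift}
\frac{a(s,\Theta^j_s+\varepsilon\theta)-a(s,\Theta^j_s)}{\varepsilon},\qquad\frac{\hat h(\zeta+\varepsilon x)-\hat h(\zeta)}{\varepsilon}
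\end{equation}
is $\rho$-regular. Its Lipschitz constant does not depend on $j$ or $\varepsilon$. Apply Lemma \ref{lem:cont}(ii) as $j\to\infty$, and again as $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:nec}
Under the hypotheses of Lemma \ref{lem:lin}, there is a barrier with $\rho(\cC)\le\rho$.
\end{lemma}
\begin{proof}
Call a switching a \emph{$t$-switching} if $\vartheta|_{[t,T]}$ and $\zeta$ are adapted to $\mathbb F^{0,t}$. By Lemmas \ref{lem:lin} and \ref{lem:cont}(iii), its linear pair has $u(t,x)=px$ for a deterministic matrix $p$ with $\|p\|\le\rho$. Let $\cP_t$ be the set of all these matrices, and let $\cC_t$ be its closed convex hull. Note that $\cP_T=D\hat h(\mathcal E')$.

\textbf{Step 1: a short-time expansion.} Fix $\theta\in\mathcal E$, times $t<r$, and a matrix $q$ with $\|q\|\le\rho$. Put
\[
\tau=r-t,\qquad J_s=Da(s,\theta),\qquad\mathcal I=\int_t^r\cS^k(J_s,q)\,dW^{0,k}_s.
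\]
Let $\Gamma$ be $\F^{0,t}_r$-measurable with finitely many values in $\cP_r$. We claim that
\begin{equation}\label{eq:step}
\dist\Big(\E\Gamma+\int_t^r\cR(J_s,q)\,ds+\E[\Gamma\mathcal I],\ \cP_t\Big)\le c\sqrt\tau\,\big(\tau+\E|\Gamma-q|^2\big).
\end{equation}
Here $c$ depends only on $\rho$, $T$, the dimensions and the Lipschitz constant of $a$.

Take $\vartheta=\theta$ on $[t,r)$. On each level set of $\Gamma$, continue with an $r$-switching that produces the value of $\Gamma$ there. This is a $t$-switching. The matrix solution of its linear equation with $\bx_t=I$ has $\by_t\in\cP_t$. By pasting and uniqueness, $\by_r=\Gamma\bx_r$. Therefore
\begin{align*}
\by_t={}&\E\Gamma+\E\int_t^r\big[f_x\bx_s+f_y\by_s+\Gamma(b_x\bx_s+b_y\by_s)\big]ds\\
&+\E\Big[(\Gamma-q)\int_t^r(\sigma^k_x\bx_s+\sigma^k_y\by_s)\,dW^{0,k}_s\Big].
\end{align*}
Let $v=\|\Gamma-q\|_2$. Since $|\by|\le\rho|\bx|$, the forward equation gives $\|\bx_s-I\|_2\le c\sqrt\tau$ on $[t,r]$. The backward equation then gives $\|\by_s-q\|_2\le v+c\sqrt\tau$.

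In the time integral, replace $(\bx_s,\by_s,\Gamma)$ by $(I,q,q)$. The error is at most $c\tau(v+\sqrt\tau)$. In the stochastic integral, replace $(\bx_s,\by_s)$ by $(I,q)$. By the Cauchy--Schwarz inequality and the It\^o isometry, the error is at most $cv\sqrt\tau(v+\sqrt\tau)$. Since $\E\mathcal I=0$, this proves \eqref{eq:step}.

\textbf{Step 2: convexification.} By \eqref{eq:step}, $\dist(\E\Gamma,\cP_t)\le c\sqrt\tau$. As $\F^{0,t}_r$ is atomless, $\E\Gamma$ can be any point of the convex hull of $\cP_r$. So every point of $\cC_r$ is at distance at most $c\sqrt{r-r'}$ from $\cP_{r'}$, for each $r'<r$.

Now let $\Gamma$ be any $\F^{0,t}_r$-measurable variable with values in $\cC_r$. The variable $\E[\Gamma|\F^{0,t}_{r'}]$ takes values in $\cC_r$ and tends to $\Gamma$ in $L^2$ as $r'\uparrow r$. Using finite nets of $\cC_r$, we find $\F^{0,t}_{r'}$-measurable variables with finitely many values in $\cP_{r'}$ that also tend to $\Gamma$. Apply \eqref{eq:step} to them on $[t,r']$ and let $r'\uparrow r$. This proves \eqref{eq:step} for $\Gamma$.

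In particular, the constant choice $\Gamma=q\in\cC_r$ gives $\dist(q,\cC_t)\le c\tau$. Thus $\cC$ is a tube.

\textbf{Step 3: the inequality.} Keep $\theta\in\mathcal E$. Let $r\in(0,T)$ be a continuity time and a Lebesgue point of $J$. Let $p$ be such that $\partial_tw(r,p)$ exists and $Dw(r,\cdot)$ is differentiable at $p$. Almost every $(r,p)$ has these properties. Given $\Lambda$ and $t<r$, put
\[
q=\pi(r,p),\quad\Delta=\Lambda^k(W^{0,k}_r-W^{0,k}_t),\quad\Gamma=\pi(r,p+\Delta),\quad N=p+\Delta-\Gamma,
\]
and
\[
e=\int_t^r\big[\cR(J_s,q)+\Lambda^k\cS^k(J_s,q)\big]ds.
\]
The projection is $1$-Lipschitz, so $\E|\Gamma-q|^2\le|\Lambda|^2\tau$. Also $\E[\Delta\mathcal I]=\int_t^r\Lambda^k\cS^k(J_s,q)ds$. Hence the matrix on the left of \eqref{eq:step} equals $p+e-\E N-\E[(N-\E N)\mathcal I]$.

Choose $c_0$ with $\E|\mathcal I|^2\le c_0\tau$. It can be taken independent of $\theta,t,r,p,\Lambda$. By \eqref{eq:step} and the Cauchy--Schwarz inequality,
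\begin{align*}
\dist(p+e,\cC_t)&\le|\E N|+\sqrt{c_0\tau}\,\|N-\E N\|_2+O(\tau^{3/2})\\
&\le\sqrt{1+c_0\tau}\,\|N\|_2+O(\tau^{3/2}).
\end{align*}
We square this inequality and use the convexity of $w(t,\cdot)$. This gives
\begin{equation}\label{eq:last}
w(t,p)+\langle Dw(t,p),e\rangle\le(1+c_0\tau)\,\E\,w(r,p+\Delta)+O(\tau^{3/2}).
\end{equation}
Since $Dw(r,\cdot)$ is Lipschitz, Taylor's formula and dominated convergence give
\[
\E\,w(r,p+\Delta)=w(r,p)+\tfrac\tau2D^2w(r,p)[\Lambda^k,\Lambda^k]+o(\tau).
\]
As $t\uparrow r$, the differentiable convex functions $w(t,\cdot)$ converge pointwise to $w(r,\cdot)$. Hence $Dw(t,p)\to p-q$. Moreover $e/\tau\to\cR(J_r,q)+\Lambda^k\cS^k(J_r,q)$. Subtract $w(t,p)$ from both sides of \eqref{eq:last}, divide by $\tau$ and let $t\uparrow r$. The result is \eqref{eq:barrier} at $(r,\theta,p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) A forcing does not change the Jacobians. So by Lemma \ref{lem:suff}, equation \eqref{eq:mean} is $\rho(\cC)$-regular for every forcing. Lemma \ref{lem:reduction} gives existence, uniqueness and \eqref{eq:rep}. Let $\bar\xi=\E[\xi|\F^0_t]$. By orthogonality,
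\[
\|Y_t-Y'_t\|_2^2\le\|P_t\|^2\,\|(\xi-\xi')-(\bar\xi-\bar\xi')\|_2^2+\rho(\cC)^2\,\|\bar\xi-\bar\xi'\|_2^2,
\]
which gives the stated constant.

(ii) Let $t$ belong to the maximal interval of existence of \eqref{eq:P}. By Lemma \ref{lem:reduction}, equation \eqref{eq:mean} is uniquely solvable on $[t,T]$. Let $\epsilon$ be a symmetric $\F_0$-measurable random sign and let $v\in\R^m$. The initial values $\epsilon v$ and $0$ have the same conditional mean. So the two solutions have the same $(\bar X,\bar Y)$, and $Y_t-Y'_t=\epsilon P_tv$. Hence $\|P_t\|\le C$. Thus $P$ does not explode, and (A2) holds.

Now take $\xi\in L^2_{\F^0_t}$, so that $Y_t=\bar Y_t$. Lemma \ref{lem:reduction} shows that \eqref{eq:mean} is $C$-regular for every forcing. Lemma \ref{lem:nec} provides the barrier.
\end{proof}

\subsection{Explicit forms of the criterion}
The volatility enters \eqref{eq:barrier} through a curvature term. To see this, let $\cC_t$ be the ball with centre $q_t$ and radius $r_t>0$, both of class $C^1$. Optimizing over $\Lambda$ turns \eqref{eq:barrier} into the condition
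\[
\langle\mathsf n,\cR+\dot q_t\rangle+\frac{r_t}2\sum_k\Big(|\mathsf n(\cS^k)^\tp|^2-\langle\mathsf n(\cS^k)^\tp,\mathsf n\rangle^2\Big)\le-\dot r_t\qquad\text{for all }|\mathsf n|=1,
\]
where $\cR$ and $\cS^k$ are evaluated at $(J,q_t+r_t\mathsf n)$. The sum vanishes under the following condition.
\begin{itemize}
\item[\textbf{(S)}] For a.e.\ $(\omega,t,\theta)$ and all $p,k$, the matrix $\cS^k(Da(t,\theta),p)$ is a multiple of the identity.
\end{itemize}
Condition (S) always holds when $m=1$, and so in the setting of \cite{HL}. In any dimension it holds if $\hat\sigma^k(t,x,y)=\hat\sigma^k(t,0,0)+\lambda^k_tx$ with real $\lambda^k_t$. This includes additive common noise.

For a step function $\vartheta$, consider the ordinary Riccati equation
\begin{equation}\label{eq:ric}
-\dot p_s=\cR\big(Da(s,\vartheta_s),p_s\big).
\end{equation}
Let $(\cC_t)$ be a uniformly bounded family of nonempty compact convex sets with $D\hat h\in\cC_T$ a.e. We call it \emph{invariant} if the following holds for a.e.\ $(\omega,\theta)$ and all $t\le r$: every solution of \eqref{eq:ric} with $\vartheta\equiv\theta$ and $p_r\in\cC_r$ exists on $[t,r]$ and has $p_t\in\cC_t$. This notion does not involve the volatilities.

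\begin{theorem}\label{thm:ode}
Assume (A1) and (S).
\begin{itemize}
\item[(i)] The barriers are exactly the invariant families.
\item[(ii)] Let $(a,\hat h)$ be deterministic and $\min(m,n)=1$. Then the following are equivalent.
\begin{itemize}
\item[(a)] Condition (A3) holds.
\item[(b)] The solutions of \eqref{eq:ric} with $p_T\in D\hat h(\mathcal E')$ and deterministic $\mathcal E$-valued step functions $\vartheta$ exist on $[0,T]$ and are uniformly bounded.
\item[(c)] For all $t$, all $\chi\in\R^m$ and all deterministic forcings, the problem
\[
\dot x=\hat b(s,x,y)+\beta^b,\quad\dot y=-\hat f(s,x,y)-\beta^f,\quad x_t=\chi,\quad y_T=\hat h(x_T)+\eta
\]
has a unique solution, and $\chi\mapsto y_t$ is Lipschitz uniformly in $t$ and in the forcing.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\cC$ be a barrier. For a.e.\ fixed $(\omega,\theta)$, the function $J_s=Da(\omega,s,\theta)$ lies in $\cK_s$ for a.e.\ $s$. Lemma \ref{lem:viab}, with this deterministic $J$ and $\Lambda=0$, keeps the solution of \eqref{eq:ric} in $\cC$ as long as it exists. So it cannot explode, and $\cC$ is invariant.

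Conversely, an invariant family is a tube, because $\cR$ is bounded on it. Fix $(\omega,\theta)$ outside the exceptional set, a Lebesgue point $r$ of $J$ at which (S) holds, and a point $p$ at which $\partial_tw(r,\cdot)$ and $D^2w(r,\cdot)$ exist. Put $\pi=\pi(r,p)$. Invariance gives
\[
w(r-\tau,p)\le\tfrac12\big|p-\pi-\tau\cR(J_r,\pi)+o(\tau)\big|^2.
\]
Hence $\langle p-\pi,\cR(J_r,\pi)\rangle\le\partial_tw$.

Write $\cS^k(J_r,\pi)=\lambda^kI$, where $\lambda$ is uniformly bounded. If $p\ne\pi$, put $\mathsf n=(p-\pi)/|p-\pi|$. For $p'$ near $p$ we have $w(r,p')\ge\frac12\langle\mathsf n,p'-\pi\rangle^2$, with equality at $p'=p$. Thus $D^2w\ge\mathsf n\otimes\mathsf n$, and Young's inequality gives
\[
\lambda^k\langle p-\pi,\Lambda^k\rangle\le\tfrac12D^2w[\Lambda^k,\Lambda^k]+|\lambda|^2w.
\]
This also holds if $p=\pi$, since $D^2w\ge0$. Adding the two inequalities proves \eqref{eq:barrier}.

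(ii) \emph{(a)$\Rightarrow$(c).} By (i), a barrier remains a barrier when $\hat\sigma$ is replaced by $0$. Lemma \ref{lem:suff} then gives regularity, uniformly in the forcing. For deterministic data and zero volatility the solution is deterministic. This follows from the argument of Lemma \ref{lem:cont}(iii), applied to the trivial filtration.

\emph{(c)$\Rightarrow$(b).} Lemmas \ref{lem:cont} and \ref{lem:lin} hold, with the same proofs, when there is no Brownian motion. So the linear boundary value problem of every deterministic switching is $\rho$-regular, where $\rho$ is the constant in (c). If the solution of \eqref{eq:ric} exists on $[t,T]$, then $\dot x=(b_x+b_yp)x$ and $y=px$ define a solution of that problem for any $x_t$. Hence $\|p_t\|\le\rho$, and there is no explosion.

\emph{(b)$\Rightarrow$(a).} Let $\mathcal Q_t$ be the set of values at time $t$ of the solutions in (b). For $\theta\in\mathcal E$, the flow with $\vartheta\equiv\theta$ maps $\mathcal Q_r$ into $\mathcal Q_t$. Let $m=1$. Take finitely many trajectories $p^i$ of this flow with $p^i_r\in\mathcal Q_r$, and positive weights $\lambda_i$ with sum $1$. Define positive scalar functions by
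\[
\dot x^i=(b_x+b_yp^i)x^i,\qquad x^i_r=\lambda_i.
\]
Each $(x^i,p^ix^i)$ solves the linear system $\dot x=b_xx+b_yy$, $\dot y=-f_xx-f_yy$, and so does their sum. Therefore $\sum_ix^ip^i/\sum_ix^i$ solves \eqref{eq:ric}. It equals $\sum_i\lambda_ip^i_r$ at time $r$, and it lies in the convex hull of $\mathcal Q_t$ at time $t$. By the uniform bound and continuous dependence, the closed convex hulls of the $\mathcal Q_t$ form an invariant family. If $n=1$, apply the same argument to $p^\tp$, which solves a Riccati equation with $m$ and $n$ interchanged.
\end{proof}

\begin{corollary}\label{cor:cone}
Assume (A1) and $m=1$. Let $\mathcal D\subset\R^n$ be a closed convex cone. Suppose that, almost everywhere, $D\hat h\in\mathcal D$ and the blocks of $Da$ satisfy
\[
f_x\in\mathcal D,\qquad b_yq\le0\ \ (q\in\mathcal D),\qquad e^{\tau f_y}\mathcal D\subset\mathcal D\ \ (\tau\ge0).
\]
Then (A3) holds, whatever the horizon.
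\end{corollary}
\begin{proof}
Equation \eqref{eq:ric} reads $-\dot p=f_x+f_yp+\kappa p$, with the scalar $\kappa=b_x+b_yp$. Let $q$ be the projection of $p$ onto $\mathcal D$. Then $\langle p-q,q\rangle=0$, $\langle p-q,f_x\rangle\le0$ and $\langle p-q,f_yq\rangle\le0$. So $-\frac d{ds}|p-q|^2\le c|p-q|^2$ on compact intervals of existence, and $\mathcal D$ is preserved backward in time.

Let $L$ be a Lipschitz constant of $(a,\hat h)$. On $\mathcal D$ we have $\kappa\le L$, and hence $-\frac d{ds}|p|\le2L(1+|p|)$. The sets
\[
\cC_t=\mathcal D\cap\{1+|p|\le(1+L)e^{2L(T-t)}\}
\]
therefore form an invariant family.
\end{proof}

The sign conditions of \cite{HL} on the sums $\hat b,\hat f,\hat h$ give these hypotheses with $\mathcal D=\R^n_+$ or $\mathcal D=-\R^n_+$. The same computation, applied to \eqref{eq:P}, derives (A2) from their sign conditions on the linear coefficients. Thus Theorem \ref{thm:main}(i) contains \cite[Theorem 3.1]{HL}, random coefficients included.

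Next let $m=n=1$, and let $(a,\hat h)$ be deterministic and independent of time. Let $R_+(p)$ and $R_-(p)$ be the essential supremum and infimum of $\cR(Da(\theta),p)$ over $\theta$. Let $h_+$ and $h_-$ be those of $\hat h'$. With the convention $1/0=\infty$, put
\begin{equation}\label{eq:Tstar}
T^*=\min\Big\{\int_{h_+}^{\infty}\frac{dp}{\max(R_+(p),0)},\ \int_{-\infty}^{h_-}\frac{dp}{\max(-R_-(p),0)}\Big\}.
\end{equation}
The sufficiency in the next result is in essence the dominating ODE argument of \cite{MWZZ}. We add the converse for nonlinear coefficients.

\begin{corollary}\label{cor:horizon}
In this setting, (A3) holds if and only if $T<T^*$. If $\hat\sigma$ is constant and $T>T^*$, then \eqref{eq:mean} has at least two solutions for some $(t,\chi)$ and some deterministic forcing.
\end{corollary}
\begin{proof}
The functions $R_\pm$ are locally Lipschitz. Let $p^\pm$ solve $-\dot p^\pm=R_\pm(p^\pm)$ with $p^\pm_T=h_\pm$. The two integrals are the lengths of time that $p^+$ and $p^-$ need to reach $+\infty$ and $-\infty$. Since $p^-\le p^+$, both solutions exist on $[0,T]$ exactly when $T<T^*$. In that case the intervals $[p^-_t,p^+_t]$ form an invariant family, by comparison.

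For the converse, start from a point of $D\hat h(\mathcal E')$ close to $h_+$. On each step of a fine partition, use a point $\theta\in\mathcal E$ at which $\cR(Da(\theta),p)$ is close to $R_+(p)$ for the current value $p$. By the error estimate for Euler's scheme, these solutions of \eqref{eq:ric} approximate $p^+$ on its compact intervals of existence. The same holds for $p^-$. So condition (b) of Theorem \ref{thm:ode} forces $T<T^*$.

Now let $T>T^*$. Suppose the minimum is attained by the first integral; the other case is symmetric. Then $R_+$ is not bounded above by an affine function at $+\infty$, so $b_y>0$ at some $\theta_0\in\mathcal E$. By the previous paragraph, a solution of \eqref{eq:ric} exceeds any given level at some time later than $T-T^*$. Continue it backward with $\vartheta=\theta_0$. If the level is high enough, it explodes at a time $t_1>0$.

Consider the solution of the associated linear system with $(x_T,y_T)=(1,p_T)$. It has $x_{t_1}=0$ and $y_{t_1}\ne0$, so $\dot x_{t_1}=b_yy_{t_1}\ne0$. Since $x>0$ on $(t_1,T]$, we get $x_{t_2}<0$ for some $t_2\in(0,t_1)$.

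Now use the coefficients \eqref{eq:shift} of this deterministic switching, with $\varepsilon$ small and then $j$ large. Their volatility is zero. Solve the resulting ODE backward from $x_T=1$, with $y_T$ given by the terminal function in \eqref{eq:shift}. By continuous dependence we still have $x_{t_2}<0$. Hence $x_t=0$ for some $t$. This solution and the zero solution have the same initial value at time $t$. Undoing the scaling and the shift proves the claim.
\end{proof}

The next two examples show that neither restriction in Theorem \ref{thm:ode} can be removed. We identify $\R^2$ with $\mathbb C$, take $d=1$, and write $\mathcal N$ for a standard normal variable.

\begin{example}[(c) does not imply (a) when $m=n=2$]
Let $\varphi$ be smooth and odd, with $|\varphi|\le2\pi/3$, $|\varphi'|\le1/2$, and $\varphi=2\pi/3$ near $+\infty$. Take $T=4$ and
\[
\hat b=-\mathbf 1_{[0,3]}(s)\,y,\qquad\hat f=0,\qquad\hat\sigma=\lambda\mathbf 1_{(3,4]}(s)\,x,\qquad\hat h(x)=e^{i\varphi(\log|x|)}x.
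\]
Condition (S) holds. The map $\hat h$ is smooth, being linear near $0$, and $\|D\hat h-e^{i\varphi}\|\le1/2$. For $\tau\ge0$ we have $|1+\tau e^{i\varphi}|\ge\frac{\sqrt3}2\max(1,\tau)$. Hence
\[
|(I+\tau D\hat h)v|\ge\tfrac{\sqrt3-1}2|v|.
\]
By Hadamard's global inverse function theorem, $x\mapsto x+\tau\hat h(x)$ has a Lipschitz inverse, uniformly in $\tau$. The problem in (c) reduces to $x_T+(3-t)^+\hat h(x_T)=\chi+\text{const}$. So (c) holds.

As $\lambda$ goes from $0$ to $\infty$, $\E\cos\varphi(\lambda\mathcal N)$ goes from $1$ to $-1/2$. Choose $\lambda$ so that it equals $-1/3$. If $x_3=v$ is deterministic and $|v|=e^{-\lambda^2/2}$, then
\[
y_3=v\,\E\big[e^{\lambda\mathcal N-\lambda^2/2}e^{i\varphi(\lambda\mathcal N-\lambda^2)}\big]=v\,\E e^{i\varphi(\lambda\mathcal N)}=-v/3.
\]
Thus $x_s=sv/3$, $y_s=-v/3$ on $[0,3]$ extends to a solution of \eqref{eq:mean}. There is a whole circle of solutions with $x_0=0$, so (A3) fails.
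\end{example}

\begin{example}[an invariant family does not suffice without (S)]
Take $m=2$, $n=1$, $T=2$ and
\[
\hat b=-\kappa\mathbf 1_{[0,1]}(s)\,(y,0),\qquad\hat f=0,\qquad\hat\sigma=\mathbf 1_{(1,2]}(s)\,ix,\qquad\hat h(x)=(\operatorname{Re}x)^+,
\]
where $1/\kappa=e^{1/2}\,\E(-\cos\mathcal N)^+$. The fixed segment $[0,1]\times\{0\}$ is an invariant family. On the other hand, $x_2=x_1\exp(i(W^0_2-W^0_1)+1/2)$. So the value $x_1=(-1,0)$ gives $y_1=1/\kappa$. Hence $x_s=(-s,0)$, $y_s=1/\kappa$ on $[0,1]$ extends to a solution with $x_0=0$. The zero process is a second one.
\end{example}

\subsection{Classical solution of the master equation}
We look for $U:[0,T]\times\R^m\times\R^m\to\R^n$ such that
\begin{equation}\label{eq:master}
\left\{\begin{aligned}
&\partial_tU+\partial_xU\big[b_1x+b_2U+b_0(t,\nu,\bar U)\big]+\partial_\nu U\,\hat b(t,\nu,\bar U)+\tfrac12\partial_{xx}U[\sigma^k,\sigma^k]\\
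&\qquad+\tfrac12D^2_{(x,\nu)}U[\Sigma^k,\Sigma^k]+f_1x+f_2U+f_0(t,\nu,\bar U)=0,\\
&U(T,x,\nu)=h_1x+h_2(\nu).
\end{aligned}\right.
\end{equation}
The equation is required for all $(t,x)$ and all $\xi\in L^2_{\F_0}$, with $\nu=\E\xi$ and $\bar U=\E\,U(t,\xi,\nu)$. Here $\sigma^k=\sigma^k(t,x,U,\nu,\bar U)$ and
\[
\Sigma^k=\big(\sigma_1^kx+\sigma_2^kU+\sigma_0^k(t,\nu,\bar U),\ \hat\sigma^k(t,\nu,\bar U)\big)\in\R^{2m}.
\]
We add a regularity assumption.
\begin{itemize}
\item[\textbf{(A4)}] All coefficients are deterministic and continuous. The maps $a(t,\cdot)$ and $\hat h$ are $C^2$, with second derivatives bounded uniformly in $t$.
\end{itemize}

\begin{theorem}\label{thm:master}
Assume (A1)--(A4). Then
\[
U(t,x,\nu)=P_t(x-\nu)+u(t,\nu)
\]
is a $C^{1,2}$ solution of \eqref{eq:master} with bounded first and second derivatives in $(x,\nu)$. It is the only $C^{1,2}$ solution with bounded $\partial_xU$ and $\partial_\nu U$.
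\end{theorem}
\begin{proof}
\textbf{Existence.} We differentiate the flow, following Pardoux and Peng \cite{PP}. By Theorem \ref{thm:main} and Lemma \ref{lem:cont}(iii), $u$ is deterministic and $\rho$-Lipschitz in space. Let $\delta$ be the small-time length for $\max(L,\rho)$, where $L$ is the Lipschitz constant of $a$. Suppose that $g=u(r,\cdot)$ is $C^2$ with bounded second derivatives. This is true for $r=T$.

Put $r_0=(r-\delta)^+$. For $t\in[r_0,r]$, extend the solution $\Theta^{t,x}$ of \eqref{eq:mean} as a constant on $[r_0,t]$. It solves the equation on $[r_0,r]$ with coefficients $\mathbf 1_{\{s\ge t\}}a$ and terminal function $g$. By \eqref{eq:stab}, it is continuous in $(t,x)$ with values in $S^2$.

Since $y_s=u(s,x_s)$ for $s\ge t$, the usual SDE estimates bound the difference quotients of $\Theta^{t,x}$ in $x$ uniformly in $S^8$. These quotients solve linear equations whose bounded coefficients converge in measure. By \eqref{eq:stab} they converge in $S^2$, and hence in $S^4$. The limit $\nabla_i\Theta$ in the $i$-th direction solves the linear equation with
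\[
J_s=\mathbf 1_{\{s\ge t\}}Da(s,\Theta_s),\qquad H=Dg(x_r).
\]
By the same argument, $\nabla_i\Theta$ is continuous in $(t,x)$ with values in $S^4$.

The difference quotients of $\nabla_i\Theta$ in the $j$-th direction solve this linear equation with zero initial value and with additive terms. By the convergence in $S^4$ and (A4), the additive terms converge in $L^2$ to
\[
\mathbf 1_{\{s\ge t\}}D^2a(s,\Theta_s)[\nabla_i\Theta_s,\nabla_j\Theta_s]\qquad\text{and}\qquad D^2g(x_r)[\nabla_ix_r,\nabla_jx_r].
\]
By \eqref{eq:stab}, these quotients converge in $S^2$ to a limit that is bounded and continuous in $(t,x)$. Evaluate the $y$-components at time $r_0$. It follows that $u,Du,D^2u$ are continuous on $[r_0,r]\times\R^m$ and that $D^2u$ is bounded there. As $\delta$ does not depend on second derivatives, finitely many steps cover $[0,T]$.

Next, It\^o's formula for $u(t+\tau,\cdot)$ along $\Theta^{t,x}$ gives
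\[
u(t,x)-u(t+\tau,x)=\E\int_t^{t+\tau}\Big(Du(t+\tau,x_s)\hat b+\tfrac12D^2u(t+\tau,x_s)[\hat\sigma^k,\hat\sigma^k]+\hat f\Big)ds,
\]
where the coefficients are evaluated at $(s,\Theta_s)$. So $u$ has a continuous right derivative in time. Hence $u\in C^{1,2}$, and
\begin{equation}\label{eq:u}
\partial_tu+Du\,\hat b+\tfrac12D^2u[\hat\sigma^k,\hat\sigma^k]+\hat f=0,\qquad u(T,\cdot)=\hat h,
\end{equation}
with the coefficients evaluated at $(t,\nu,u(t,\nu))$.

For the stated $U$ we have $\bar U=u(t,\nu)$. The left side of \eqref{eq:master} is then the left side of \eqref{eq:u} plus
\[
(\dot P+f_1+f_2P+Pb_1+Pb_2P)(x-\nu),
\]
so it vanishes. The terminal condition follows from $P_T=h_1$.

\textbf{Uniqueness.} Let $\tilde U$ be another solution, and let $\xi\in L^2_{\F_0}$. Substitute $Y_s=\tilde U(s,X_s,\bar X_s)$ in the forward equation of \eqref{eq:main}. This gives a Lipschitz conditional mean field SDE on $[t,T]$, which is solved by Picard iteration. Apply It\^o's formula to $Y$, and use \eqref{eq:master} at the conditional law of $X_s$ given $\F^0_s$. This shows that $(X,Y)$ solves \eqref{eq:main}. The martingale integrands are square integrable because the first derivatives of $\tilde U$ are bounded.

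By \eqref{eq:rep}, $\tilde U(t,\xi,\E\xi)=U(t,\xi,\E\xi)$ a.s. Now let $\xi$ take the values $x$ and $2\nu-x$ with equal probabilities. This gives $\tilde U(t,x,\nu)=U(t,x,\nu)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:master} carries \cite[Theorem 3.7]{HL} over to all dimensions, and to every well-posed system \eqref{eq:main} that satisfies (A4). Continuity in time and boundedness of the second derivatives are not listed in the corresponding assumption of \cite{HL}, but some such requirements are needed. Indeed $\partial_{\nu\nu}U(T,\cdot,\cdot)=D^2h_2$, and $\partial_tU=-f_0$ when a function $f_0(t)$ is the only nonzero coefficient.
\end{remark}

\end{document}
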